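\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\begin{center}\LARGE\bf
The maximal angle between $4\times4$ copositive matrices,\\ and a reduction valid in every order
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{quote}{\bf Abstract.}
The maximal angle $\theta_n$ between two copositive matrices of order $n$ was found for $n=2$ by Hiriart-Urruty and Seeger and for $n=3$ by Gourion. We prove that $\theta_4=3\pi/4$ and list all the pairs that attain this angle. The result comes from a theorem valid in every order: the maximal angle of the sum of the positive semidefinite cone and the nonnegative cone equals the maximal angle between these two cones. This answers a question of Goldberg and Shaked-Monderer. We compute this angle, with all extremal pairs, up to order 6. In order 5 we also show that it bounds the angle between any copositive matrix and a matrix that is positive semidefinite or nonnegative.
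\end{quote}
\begin{quote}{\bf Mathematics Subject Classification.} 15B48, 52A40, 90C26.\end{quote}
\begin{quote}{\bf Key words.} Copositive cone, Maximal angle, Antipodal pair.\end{quote}

\section{Introduction}

Let $\mathcal S_n$, $n\ge2$, be the space of real symmetric $n\times n$ matrices, equipped with $\langle A,B\rangle=\Tr AB$ and $\|A\|^2=\langle A,A\rangle$, and let $\mathbb S_n$ be its unit sphere. We write $\cP_n$ for the cone of positive semidefinite matrices, $\cN_n$ for the cone of entrywise nonnegative matrices, and $\cC_n$ for the cone of copositive matrices, those with $x^TAx\ge0$ whenever $x\ge0$. Diananda \cite{Di} proved that
\begin{equation}\label{dia}
\cC_n=\cP_n+\cN_n\qquad\text{for } n\le4.
\end{equation}
From order 5 on, $\cC_n$ is strictly larger. Its elements outside $\cP_n+\cN_n$ are called exceptional. For two nonzero closed convex cones $\cK,\cL\subset\cC_n$, put
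\[
\Theta(\cK,\cL):=\max_{A\in\cK\cap\mathbb S_n,\;B\in\cL\cap\mathbb S_n}\arccos\langle A,B\rangle,\qquad \Theta(\cK):=\Theta(\cK,\cK).
\]
The angles studied here are $\theta_n:=\Theta(\cC_n)$ and $\gamma_n:=\Theta(\cP_n,\cN_n)$. They satisfy
\[
3\pi/4\le\gamma_n\le\Theta(\cP_n+\cN_n)\le\theta_n<\pi .
\]

The problem of computing $\theta_n$ is due to Hiriart-Urruty and Seeger \cite{HiSe}, who found $\theta_2=3\pi/4$. Goldberg and Shaked-Monderer \cite{GoSh} proved that $\gamma_n$ tends to $\pi$ and that $\gamma_3=\gamma_4=3\pi/4$. They obtained a larger angle in order 5 from the pentagon, and Zhang \cite{Zh} proved that their example is optimal for $\gamma_5$. Numerical methods for $\gamma_n$ are developed in \cite{BaGiSo,OlSeSo}. In \cite[Section 6]{GoSh} it is asked whether $\theta_n=\gamma_n$, and whether at least $\Theta(\cP_n+\cN_n)=\gamma_n$. Gourion \cite{Go} settled order 3: by examining the possible sign patterns, he showed that $\theta_3=3\pi/4$ and found all extremal pairs. He left order 4 open, estimating that his method would require at least 16 cases. We know of no determination of $\theta_n$ for $n\ge4$, nor of $\gamma_n$ for $n\ge6$.

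We prove that $\Theta(\cP_n+\cN_n)=\gamma_n$ for every $n$, and we describe the pairs attaining this angle. It follows that $\theta_4=3\pi/4$. The resulting list of extremal pairs contains that of \cite{Go}, together with a family in which neither matrix is positive semidefinite or nonnegative. We then prove that $\gamma_6=\gamma_5$ and that $\Theta(\cC_5,\cP_5)=\Theta(\cC_5,\cN_5)=\gamma_5$. We do not determine $\theta_5$ itself.

Section 2 collects facts about copositive matrices, optimality conditions and an eigenvalue inequality. Section 3 contains the general theorem and the solution in order 4. Orders 5 and 6 are treated in section 4, and section 5 states what remains open.

\section{Preliminaries}

\subsection{Copositive matrices}

A zero of $A\in\cC_n$ is a nonzero vector $u\ge0$ with $u^TAu=0$. Its support is $\{i:u_i>0\}$. The following facts are standard, see \cite{Di,HiSe}.

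\begin{proposition}\label{basic}
Let $A\in\cC_n$.
\begin{itemize}
\item[(i)] $a_{ii}\ge0$ and $a_{ij}\ge-\sqrt{a_{ii}a_{jj}}$ for all $i,j$.
\item[(ii)] If $u$ is a zero of $A$ with support $I$, then $Au\ge0$, $(Au)_i=0$ for $i\in I$, and the principal submatrix of $A$ on $I$ is positive semidefinite.
\item[(iii)] The dual cone of $\cC_n$ is the cone of completely positive matrices, that is, of finite sums of matrices $uu^T$ with $u\ge0$.
\end{itemize}
\end{proposition}

The next lemma is part of the known structure of $\cC_5$ (see \cite{DDGH}). We include a proof.

\begin{lemma}\label{exc}
Let $A\in\cC_5$ be exceptional. Then every row of $A$ contains a negative entry, the diagonal of $A$ is positive, and the support of every zero of $A$ has at most three elements.
\end{lemma}

\begin{proof}
If a row were nonnegative, (\ref{dia}) applied to the other four indices would give $A\in\cP_5+\cN_5$. The diagonal is therefore positive, by Prop.~\ref{basic}(i).

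Suppose that a zero has at least four positive entries. After a permutation, $A=\left[\begin{smallmatrix}R&b\\ b^T&a\end{smallmatrix}\right]$ with $R\in\cP_4$. The quadratic function $y^TRy+2b^Ty+a$ is nonnegative for $y\ge0$, so it attains its minimum over the orthant at some $y_0$ \cite{FrWo}. The vector $\nu=Ry_0+b$ satisfies $\nu\ge0$ and $\nu^Ty_0=0$. The convex function $y^TRy+2(b-\nu)^Ty+a$ is stationary and nonnegative at $y_0$, hence nonnegative on $\mathbb R^4$. Replacing $b$ by $b-\nu$ thus makes $A$ positive semidefinite, so $A\in\cP_5+\cN_5$, a contradiction.
\end{proof}

\subsection{Maximal angle}

We use two decompositions of a symmetric matrix. The spectral one is $B=B^+-B^-$, with $B^\pm\in\cP_n$ and $B^+B^-=0$. The entrywise one is $A=H-E$, with $H,E\in\cN_n$ and $\langle H,E\rangle=0$.

\begin{definition}
A pair $(A,B)\in(\cK\cap\mathbb S_n)\times(\cL\cap\mathbb S_n)$ is antipodal for $(\cK,\cL)$ if its angle is $\Theta(\cK,\cL)$. When $\cK=\cL$ we call it antipodal in $\cK$.
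\end{definition}

For $0<c<1$, define
\[
F_c(A,B):=c\|A\|^2+c\|B\|^2+2\langle A,B\rangle .
\]
Parts (ii) and (iii) below are essentially \cite[Propositions 2 and 3]{GoSh}. Part (iv) is the usual criticality condition, as in \cite{IuSe}.

\begin{proposition}\label{opt}
Suppose that $c:=-\cos\Theta(\cK,\cL)\in(0,1)$.
\begin{itemize}
\item[(i)] $F_c\ge0$ on $\cK\times\cL$. It vanishes there exactly at the pairs $(sA,sB)$ with $s\ge0$ and $(A,B)$ antipodal for $(\cK,\cL)$.
\end{itemize}
Let now $(A,B)\in\cK\times\cL$ satisfy $F_c(A,B)=0$.
\begin{itemize}
\item[(ii)] If $\cK=\cP_n$, then $A=B^-/c$ and $\|B^-\|=c\|B\|$.
\item[(iii)] If $\cL=\cN_n$ and $A=H-E$ entrywise, then $B=E/c$. In particular $B$ has zero diagonal.
\item[(iv)] The matrix $X=A+B/c$ lies in the dual cone of $\cK$, and $\langle X,A\rangle=0$.
\end{itemize}
\end{proposition}

\begin{proof}
For (i), write $F_c(A,B)=c(\|A\|-\|B\|)^2+2(\langle A,B\rangle+c\|A\|\|B\|)$. For (ii), all three terms on the right of
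\[
F_c(A,B)=c\|A-B^-/c\|^2+2\langle A,B^+\rangle+F_c(B^-/c,B)
\]
are nonnegative, so they vanish. The same computation with the entrywise decomposition of $A$ gives (iii). For (iv), $A$ minimizes $F_c(\cdot,B)$ over the cone $\cK$, and the gradient at $A$ is $2cX$.
\end{proof}

\begin{lemma}\label{square}
Let $\cK$ be $\cP_n$ or $\cC_n$, and let $(A,B)$ be antipodal for $(\cK,\cN_n)$, with $\langle A,B\rangle=-c<-1/\sqrt2$. Put $\rho=c^{-2}-1\in(0,1)$ and write $A=H-E$ entrywise. Then $X=A+B/c$ equals $H+\rho E$, and
\begin{equation}\label{star}
2H^2\ge(1-\rho)(HE+EH)\qquad\text{entrywise.}
\end{equation}
In particular, if $a_{ij}<0$, there is $k\notin\{i,j\}$ with $a_{ik}>0$ and $a_{jk}>0$.
\end{lemma}

\begin{proof}
The formula for $X$ follows from Prop.~\ref{opt}(iii). If $\cK=\cP_n$, then $AX=0$ by Prop.~\ref{opt}(iv). If $\cK=\cC_n$, then $X$ is a sum of matrices $uu^T$ with $u$ a zero of $A$, so $AX\ge0$ by Prop.~\ref{basic}(ii). In both cases
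\[
0\le AX+XA=2H^2-2\rho E^2-(1-\rho)(HE+EH),
\]
which gives (\ref{star}). If $a_{ij}<0$, then $(HE)_{ij}\ge a_{ii}|a_{ij}|>0$. Hence $(H^2)_{ij}>0$, and the indices $k=i,j$ contribute nothing to this entry.
\end{proof}

\subsection{An eigenvalue inequality}

Put
\[
c_*=\frac{1+1/\sqrt5}{2}\approx0.7236,\qquad \rho_*=c_*^{-2}-1=\frac{13-5\sqrt5}{2}<0.91 .
\]
The adjacency matrix of the 5-cycle has the eigenvalues
\begin{equation}\label{spec}
2,\quad \tfrac{\sqrt5-1}{2},\quad\tfrac{\sqrt5-1}{2},\quad-\tfrac{\sqrt5+1}{2},\quad-\tfrac{\sqrt5+1}{2}.
\end{equation}
The relevance of the conditions $\Tr B\ge0$ and $\Tr B^3\ge0$ to $\gamma_5$ was pointed out in \cite[Section 2]{GoSh}.

\begin{lemma}\label{eig}
Let $B\ne0$ be symmetric, with $\Tr B\ge0$ and $\Tr B^3\ge0$.
\begin{itemize}
\item[(i)] If $B$ has at most two positive eigenvalues, or at most one negative eigenvalue, then $\|B^-\|\le\|B\|/\sqrt2$. Equality implies $\Tr B^3=0$.
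\item[(ii)] If $B$ has at most three positive eigenvalues, then $\|B^-\|\le c_*\|B\|$. Equality implies that the nonzero eigenvalues of $B$ are a positive multiple of (\ref{spec}).
\end{itemize}
\end{lemma}

\begin{proof}
Let $p_i$ be the positive eigenvalues and $-q_j$ the negative ones, scaled so that $\sum p_i=1$. Put $u=\sum p_i^2$, $v=\sum p_i^3$ and $w=\sum q_j^2$. By hypothesis $\sum q_j\le1$ and $\sum q_j^3\le v$.

The function $f(x)=3x^2-2x^3$ is at most 1 on $[0,1]$, and $f(a+b)-f(a)-f(b)=6ab(1-a-b)$. Hence $\sum f(q_j)\le f(\sum q_j)\le1$. This and the Cauchy--Schwarz inequality give
\begin{equation}\label{two}
3w\le1+2\sum q_j^3\le1+2v,\qquad w^2\le\sum q_j\sum q_j^3\le v .
\end{equation}

(i) We must show that $w\le u$. With at most two positive eigenvalues, $3u=1+2v$, and (\ref{two}) applies. With a single negative eigenvalue, $w^{3/2}=q_1^3\le v\le u^{3/2}$. In both cases $w=u$ forces $\sum q_j^3=v$.

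(ii) We must show that $w/u\le1/\rho_*$. Adding zeros if necessary, write $p_i=\frac13+\frac{2\tau}3\cos(\varphi+2\pi i/3)$ for $i=1,2,3$, with $\tau\ge0$. Then
\[
u=\frac{1+2\tau^2}{3},\qquad v=\frac{1+6\tau^2+2\tau^3\cos3\varphi}{9},
\]
and $\tau\le1$ because $u\le1$. By (\ref{two}), $w/u$ is at most each of
\[
g_1(\tau)=\frac{\sqrt{1+6\tau^2+2\tau^3}}{1+2\tau^2},\qquad g_2(\tau)=\frac{11+12\tau^2+4\tau^3}{9(1+2\tau^2)} .
\]
For $\tau>0$, the derivative of $g_1$ has the sign of $2+3\tau-12\tau^2-2\tau^3$. This is concave and positive at $0$ and $1/2$, so $g_1$ increases strictly on $[0,1/2]$. The derivative of $g_2$ has the sign of $2\tau^3+3\tau-5$, so $g_2$ decreases strictly on $[0,1]$. At $\tau_0=(3\sqrt5-5)/4<1/2$ we have $1+6\tau_0^2+2\tau_0^3=9/4$ and $g_1(\tau_0)=g_2(\tau_0)=1/\rho_*$. The bound follows.

Equality requires $\tau=\tau_0$, $\cos3\varphi=1$, and equality throughout the second chain in (\ref{two}). Then the $p_i$ are $\frac{\sqrt5-1}2,\frac{3-\sqrt5}4,\frac{3-\sqrt5}4$. The $q_j$ are all equal, with sum $1$ and sum of cubes $1/4$, so they are $\frac12,\frac12$. Multiplying by $1+\sqrt5$ gives (\ref{spec}).
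\end{proof}

\section{The maximal angle between copositive matrices of size 4}

Our main results are the following two theorems.

\begin{theorem}\label{four}
$\theta_4=3\pi/4$. Up to exchanging $A$ and $B$ and permuting the indices of both simultaneously, the antipodal pairs in $\cC_4$ are exactly the following.
\begin{itemize}
\item[(i)] For a nonnegative matrix $W$ of size $1\times3$ or $2\times2$ with $\Tr W^TW=1/2$,
\[
A=\frac1{\sqrt2}\begin{bmatrix}(WW^T)^{1/2}&-W\\-W^T&(W^TW)^{1/2}\end{bmatrix},\qquad B=\begin{bmatrix}0&W\\W^T&0\end{bmatrix}.
\]
\item[(ii)] For $s,t>0$ with $s^2+t^2=1$,
\[
A=\frac12\begin{bmatrix}s&-s&0&0\\-s&s&0&0\\0&0&0&\sqrt2\,t\\0&0&\sqrt2\,t&0\end{bmatrix},\qquad
B=\frac12\begin{bmatrix}0&\sqrt2\,s&0&0\\\sqrt2\,s&0&0&0\\0&0&t&-t\\0&0&-t&t\end{bmatrix}.
\]
\end{itemize}
\end{theorem}

Taking $W=[\sqrt{a_{22}}\ \ \sqrt{a_{33}}\ \ 0]$ in (i) gives the pairs of \cite[Theorem 3.1]{Go}, bordered by zeros.

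\begin{theorem}\label{spn}
For every $n\ge2$, $\Theta(\cP_n+\cN_n)=\gamma_n$. With $c=-\cos\gamma_n$, the antipodal pairs in $\cP_n+\cN_n$ are exactly the pairs
\begin{equation}\label{pairs}
A=\frac1cM^-+N,\qquad B=M+\frac1cN^-,
\end{equation}
where $M,N\in\cN_n$ satisfy
\[
\|M^-\|=c\|M\|,\qquad\|N^-\|=c\|N\|,\qquad\|M\|^2+\|N\|^2=1,
\]
and no row is nonzero in both $M$ and $N$. One of $M,N$ may be zero.
\end{theorem}

We prove Theorem \ref{spn} in the next two subsections, where $c=-\cos\gamma_n$ and $F=F_c$. Theorem \ref{four} is deduced in the third.

\subsection{The angle in $\cP_n+\cN_n$}

\begin{lemma}\label{ident}
For all $P,Q,M,N\in\mathcal S_n$,
\begin{equation}\label{key}
\begin{split}
F(P+N,\,Q+M)={}&c\,F(P+Q,\,M+N)+(1-c)\big(F(P,M)+F(Q,N)\big)\\
&+2(1-c^2)\big(\langle P,Q\rangle+\langle M,N\rangle\big).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Put $\Sigma=F(P,M)+F(Q,N)$, $x=\langle P,N\rangle+\langle Q,M\rangle$ and $y=\langle P,Q\rangle+\langle M,N\rangle$. Expanding gives
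\[
F(P+N,Q+M)=\Sigma+2cx+2y,\qquad F(P+Q,M+N)=\Sigma+2x+2cy .
\]
Subtract $c$ times the second equation from the first.
\end{proof}

Let $A=P+N$ and $B=Q+M$ have norm 1, with $P,Q\in\cP_n$ and $M,N\in\cN_n$. The three values of $F$ on the right of (\ref{key}) are taken at points of $\cP_n\times\cN_n$, so they are nonnegative by Prop.~\ref{opt}(i). The inner products $\langle P,Q\rangle$ and $\langle M,N\rangle$ are nonnegative too. Therefore $2c+2\langle A,B\rangle=F(A,B)\ge0$, which means that the angle between $A$ and $B$ is at most $\gamma_n$. This proves $\Theta(\cP_n+\cN_n)=\gamma_n$.

\subsection{The antipodal pairs in $\cP_n+\cN_n$}

Suppose that the pair above is antipodal. Then every term on the right of (\ref{key}) vanishes. Prop.~\ref{opt}(ii), applied three times, gives
\[
cP=M^-,\qquad cQ=N^-,\qquad c(P+Q)=(M+N)^-,
\]
together with $\|M^-\|=c\|M\|$ and $\|N^-\|=c\|N\|$. So (\ref{pairs}) holds. Moreover $(M+N)^-=M^-+N^-$, and hence $(M+N)^+=M^++N^+$. These two matrices are orthogonal, so
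\[
\langle M^+,N^-\rangle=\langle M^-,N^+\rangle=0 .
\]
We also have $\langle M^-,N^-\rangle=c^2\langle P,Q\rangle=0$. Expanding $\langle M,N\rangle=0$ then gives $\langle M^+,N^+\rangle=0$. Orthogonal positive semidefinite matrices have product zero, so $MN=0$. As $M$ and $N$ are symmetric and nonnegative, $m_{ki}n_{kj}=0$ for all $i,j,k$. Thus no row is nonzero in both.

A zero row of a symmetric matrix is also a zero row of its negative part. So whenever $M,N$ have no common nonzero row and $\|M^-\|=c\|M\|$, $\|N^-\|=c\|N\|$, the matrices (\ref{pairs}) satisfy
\[
\|A\|^2=\|B\|^2=\|M\|^2+\|N\|^2,\qquad\langle A,B\rangle=-c\,(\|M\|^2+\|N\|^2).
\]
This gives both the normalization and the converse statement. Theorem \ref{spn} is proved.\qed

\subsection{Size 4}

By (\ref{dia}) and Theorem \ref{spn}, $\theta_4=\gamma_4$, and $\gamma_4=3\pi/4$ by \cite[Theorem 8]{GoSh}. So $c=1/\sqrt2$. It remains to find the nonzero $M\in\cN_4$ with $\|M^-\|=c\|M\|$.

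Such a matrix satisfies $F(M^-/c,M)=0$, so its diagonal is zero by Prop.~\ref{opt}(iii). Being of size 4, it has at most two positive eigenvalues or at most one negative eigenvalue. Lemma \ref{eig}(i) gives $\Tr M^3=0$. The graph of the positive entries of $M$ thus has no triangle and, having four vertices, is bipartite. After a permutation, $M=\left[\begin{smallmatrix}0&W\\W^T&0\end{smallmatrix}\right]$ with $W\ge0$ of size $1\times3$ or $2\times2$. Conversely, such a matrix has a symmetric spectrum, so $\|M^-\|=c\|M\|$.

If one of $M,N$ is zero in (\ref{pairs}), the formula $M^-=\frac12\big((M^2)^{1/2}-M\big)$ gives family (i). Otherwise each of them has at least two nonzero rows, hence exactly two, and we obtain family (ii). Theorem \ref{four} is proved.\qed

\section{The maximal angle in sizes 5 and 6}

Let $N_*$ be the adjacency matrix of the 5-cycle divided by $\sqrt{10}$. By (\ref{spec}), $\|N_*^-\|=c_*$. Put $P_*=N_*^-/c_*$. This is the circulant matrix with first row
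\[
\tfrac{\sqrt2}5\left(1,\ -\cos\tfrac\pi5,\ \cos\tfrac{2\pi}5,\ \cos\tfrac{2\pi}5,\ -\cos\tfrac\pi5\right),
\]
and $\langle P_*,N_*\rangle=-c_*$; see \cite[Example 9]{GoSh}. A \emph{pentagonal pair} of size $n$ is a pair $(UP_*U^T,UN_*U^T)$, taken in either order, where $U$ is a nonnegative $n\times5$ matrix with $U^TU=I$. For $n=5$, $U$ is a permutation matrix.

\begin{theorem}\label{five}
\begin{itemize}
\item[(i)] For $n=5$ and $n=6$,
\[
\Theta(\cP_n+\cN_n)=\gamma_n=\arccos(-c_*)\approx0.7575\pi ,
\]
and the antipodal pairs in $\cP_n+\cN_n$ are the pentagonal pairs.
\item[(ii)] Let $A,B\in\cC_5\cap\mathbb S_5$. Suppose that one of them is positive semidefinite, or is nonnegative, or has a completely positive entrywise positive part. Then their angle is at most $\gamma_5$, with equality only for pentagonal pairs.
\item[(iii)] The pair $(P_*,N_*)$ is a strict local maximizer of the angle on $(\cC_5\cap\mathbb S_5)^2$.
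\end{itemize}
\end{theorem}

The value of $\gamma_5$ is Zhang's \cite{Zh}. It is obtained again below, by a different argument. The four subsections treat the cases in turn.

\subsection{Case of two matrices in $\cP_n+\cN_n$}

Let $n\in\{5,6\}$ and let $(A,B)$ be antipodal for $(\cP_n,\cN_n)$, with $\langle A,B\rangle=-c$. Pentagonal pairs show that $c\ge c_*>1/\sqrt2$. By Prop.~\ref{opt}, $A=B^-/c$ and $\|B^-\|=c$. Also $B$ has zero diagonal, and $b_{ij}>0$ exactly when $a_{ij}<0$.

\begin{lemma}
$B$ has at most three positive eigenvalues.
\end{lemma}

\begin{proof}
By Lemma \ref{eig}(i), $B$ has at least two negative eigenvalues. So we only have to exclude $n=6$ with four positive and two negative eigenvalues. In that case $A$ has rank 2, and is the Gram matrix of vectors $v_1,\dots,v_6$ of the plane.

The form $x^TBx$ is positive definite on a subspace of dimension 4, so it cannot vanish on a subspace of dimension 3. Hence any three indices contain a pair with $a_{ij}<0$. Every graph on six vertices contains a triangle or three pairwise nonadjacent vertices. We may therefore assume that $a_{12},a_{13},a_{23}<0$. The directions of $v_1,v_2,v_3$ then cut the circle into three arcs, each of length in $(\pi/2,\pi)$.

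By Lemma \ref{square}, for each of these arcs some $v_k$ makes an acute angle with both of its ends. Such a vector points into the interior of the arc. We can thus number the vectors so that their cyclic order is
\[
v_1,\ v_6,\ v_2,\ v_4,\ v_3,\ v_5,
\]
with all six consecutive arcs shorter than $\pi/2$. As $v_4$ is a positive combination of $v_2$ and $v_3$, we have $a_{14}<0$. Lemma \ref{square}, applied to this entry, gives $a_{45}>0$ or $a_{46}>0$. By symmetry, each of $v_4,v_5,v_6$ makes an acute angle with one of the other two. So one of them, say $v_4$, makes an acute angle with both.

The arc from $v_6$ to $v_4$ through $v_2$ is shorter than $\pi$, so its length is the angle between these vectors, which is less than $\pi/2$. The same holds for the arc from $v_4$ to $v_5$ through $v_3$. The remaining arc is shorter than $\pi$. The three lengths add up to less than $2\pi$, which is absurd.
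\end{proof}

Lemma \ref{eig}(ii) now gives $c=c_*$, and shows that the nonzero eigenvalues of $Z=\sqrt{10}\,B$ are those in (\ref{spec}). To identify $Z$, we may assume that $n=6$, bordering by zeros if $n=5$.

Since $\Tr Z^3=0$, the graph of $Z$ has no triangle. Only 5-cycles therefore contribute to the principal minors of order 5. The sum of these minors is the product of the numbers (\ref{spec}), which is 2. So the graph contains a 5-cycle, say $1,2,3,4,5$, and this cycle has no chord. The neighbours of vertex 6 are pairwise nonadjacent, so we may assume that they lie in $\{2,5\}$. Put $x=(z_{12},z_{62})$ and $y=(z_{15},z_{65})$. The sum of the minors and the value of $\Tr Z^2$ give
\[
z_{23}z_{34}z_{45}\;x^Ty=1,\qquad z_{23}^2+z_{34}^2+z_{45}^2+\|x\|^2+\|y\|^2=5 .
\]
The Cauchy--Schwarz and arithmetic-geometric mean inequalities force $x=y$ and $z_{23}=z_{34}=z_{45}=\|x\|=1$. Hence $B=UN_*U^T$ with $U$ as required, and $A=B^-/c_*=UP_*U^T$.

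In particular, a nonzero $M\in\cN_n$ with $\|M^-\|=c_*\|M\|$ has at least five nonzero rows. As $n\le6$, one of $M,N$ vanishes in (\ref{pairs}). Theorem \ref{five}(i) follows from Theorem \ref{spn}.

\subsection{Case of a nonnegative matrix}

\begin{proposition}\label{nonneg}
$\Theta(\cC_5,\cN_5)=\gamma_5$, and every antipodal pair for $(\cC_5,\cN_5)$ is pentagonal.
\end{proposition}

\begin{proof}
Let $(A,B)$ be such an antipodal pair. By Theorem \ref{five}(i), it suffices to show that $A$ is not exceptional. Suppose that it is. We use the notation of Lemma \ref{square}. Since $c\ge c_*$, we have $\rho\le\rho_*<0.91$. By Prop.~\ref{opt}(iv) and Lemma \ref{exc}, the matrix $X=H+\rho E$ is a sum of matrices $uu^T$, where each $u$ is a zero of $A$ with at most three positive entries. The diagonal of $A$ is positive, so Prop.~\ref{basic}(ii) shows that
\begin{equation}\label{nb}
\text{for each $i$ in the support of a zero, there is $k$ in that support with $a_{ik}<0$.}
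\end{equation}

\emph{Step 1: the signs of $A$.} For $i\ne j$, two rules hold.
\begin{itemize}
\item[(a)] If $a_{ij}<0$, there is $k\notin\{i,j\}$ with $a_{ik},a_{jk}>0$.
\item[(b)] If $a_{ij}>0$, there is $k\notin\{i,j\}$ with $a_{ik},a_{jk}<0$.
\end{itemize}
Rule (a) is in Lemma \ref{square}. For (b), $x_{ij}>0$, so $i$ and $j$ lie in the support of a zero. This support has at most one more element, and (\ref{nb}) applies to both $i$ and $j$.

We number the indices as they appear. Start with $a_{12}<0$. Rule (a) gives $a_{14},a_{24}>0$. Rule (b) for $a_{14}$ cannot use $k=2$, and gives $a_{15},a_{45}<0$. Rule (a) for $a_{15}$ must use $k=3$, so $a_{13},a_{35}>0$. Rule (b) for $a_{13}$ must use $k=2$, so $a_{23}<0$. We cannot have $a_{34}>0$, since no $k$ would be available in (b). Rule (a) for $a_{23}$ therefore gives $a_{25}>0$. Finally, rule (b) for $a_{24}$ gives $a_{34}<0$. With indices modulo 5, all the numbers
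\[
d_k=a_{kk},\qquad e_k=-a_{k,k+1},\qquad h_k=a_{k-1,k+1}
\]
are thus positive.

\emph{Step 2: three inequalities.} A bar will denote the geometric mean of a positive sequence over $k=1,\dots,5$. By H\"older's inequality, the geometric mean of a sum of sequences is at least the sum of their geometric means.

By (\ref{nb}), the support of a zero has the form $\{k,k+1\}$ or $\{k-1,k,k+1\}$. Let $X^{(k)}$ be the sum of the terms $uu^T$ of $X$ with one of these two supports. Only $X^{(k)}$ contributes to the entry $x_{k-1,k+1}=h_k$. Put $l_k=X^{(k)}_{k-1,k-1}$ and $r_k=X^{(k)}_{k+1,k+1}$, so that $l_kr_k\ge h_k^2$. Every $u$ occurring in $X^{(k)}$ satisfies
\begin{equation}\label{row}
d_ku_k=e_{k-1}u_{k-1}+e_ku_{k+1}.
\end{equation}
Multiplying (\ref{row}) by $u_{k+1}$ or $u_{k-1}$ and summing over $u$ computes $X^{(k)}_{k,k\pm1}$. We obtain
\[
\rho e_k=x_{k,k+1}=X^{(k)}_{k,k+1}+X^{(k+1)}_{k+1,k}=\frac{e_{k-1}h_k+e_kr_k}{d_k}+\frac{e_kl_{k+1}+e_{k+1}h_{k+1}}{d_{k+1}} .
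\]
Taking geometric means and using $\bar l+\bar r\ge2\bar h$ gives
\begin{equation}\label{I1}
\rho\,\bar d\ge4\bar h .
\end{equation}

Since $h_k>0$, some zero $u$ has support $\{k-1,k,k+1\}$. It satisfies (\ref{row}) and $e_{k-1}u_k=d_{k-1}u_{k-1}+h_ku_{k+1}$. Eliminating $u_k$ yields
\[
(e_{k-1}e_k-d_kh_k)\,u_{k+1}=(d_{k-1}d_k-e_{k-1}^2)\,u_{k-1}\ge0 ,
\]
and so
\begin{equation}\label{I2}
\bar e^{\,2}\ge\bar d\,\bar h .
\end{equation}

The entry $(k,k+1)$ of (\ref{star}) reads
\[
2h_{k-1}h_{k+2}\ge(1-\rho)\,(d_ke_k+h_{k+1}e_{k+1}+d_{k+1}e_k+h_ke_{k-1}),
\]
and so
\begin{equation}\label{I3}
\bar h^2\ge(1-\rho)\,\bar e\,(\bar d+\bar h).
\end{equation}

\emph{Step 3: the contradiction.} Put $t=\bar d/\bar h$. By (\ref{I1}), $t\ge4/\rho>4.39$. By (\ref{I2}) and (\ref{I3}),
\[
1\ge(1-\rho)\sqrt t\,(1+t)>0.09\times2.09\times5.39>1 .\qedhere
\]
\end{proof}

\subsection{Case of a positive semidefinite matrix}

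In order to apply Lemma \ref{eig} to copositive matrices, we need the following inequality.

\begin{lemma}\label{cube}
Every $B\in\cC_5$ satisfies $\Tr B^3\ge0$.
\end{lemma}

\begin{proof}
If $B=P+N$ with $P\in\cP_5$ and $N\in\cN_5$, the monotonicity of eigenvalues gives $\Tr B^3\ge\Tr N^3\ge0$. So let $B$ be exceptional. By Lemma \ref{exc}, its diagonal is positive, and each set $I_k=\{i\ne k:b_{ki}>0\}$ has at most three elements.

Suppose first that each $I_k$ contains at most one pair $\{i,j\}$ with $b_{ij}<0$. Write $B=D+G-E$, where $D$ is the diagonal of $B$, and $G,E$ are the entrywise positive and negative parts of $B-D$. As $\Tr(DGE)=\Tr(D^2G)=\Tr(D^2E)=0$, expansion gives
\[
\Tr B^3=\Tr D^3+\Tr G^3+2\Tr\big((D+G)E^2\big)+\Tr(BE^2)+3\Tr\big((D-E)G^2\big).
\]
The first three terms are nonnegative, and so is the fourth, because $E^2$ is completely positive. The last trace is $\sum_kg_k^T(D-E)g_k$, where the column $g_k$ of $G$ is supported on $I_k$. On $I_k$, the matrix $D-E$ is a direct sum of principal submatrices of $B$ of size 1 or 2, so it is copositive. Hence $\Tr B^3\ge0$.

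In the remaining case we may assume that $b_{12}<0$, that $b_{13},b_{14},b_{15}>0$, and that $b_{34},b_{45}<0$. Write $B=\left[\begin{smallmatrix}S&T\\T^T&R\end{smallmatrix}\right]$ with $S$ of size 2, and let $t_j=(b_{1j},b_{2j})^T$, $j=3,4,5$, be the columns of $T$. Then $S\in\cP_2$ by Prop.~\ref{basic}(i), and
\[
\Tr B^3=\Tr S^3+3\sum_jt_j^TSt_j+3\Tr(TRT^T)+\Tr R^3 .
\]
Put $\nu=\max(0,\,b_{35}-b_{34}b_{45}/b_{44})$, and let $P$ be obtained from $R$ by subtracting $\nu$ from the entries $b_{35}$ and $b_{53}$. We keep the indices $3,4,5$ for $P$. The Schur complement of $b_{44}$ in $R$ is copositive: for $y_3,y_5\ge0$, the value of $y_4$ that minimizes $y^TRy$ is nonnegative. The Schur complement of $b_{44}$ in $P$ is this $2\times2$ matrix, with its off-diagonal entry replaced by 0 if it is positive. It is therefore positive semidefinite, and so is $P$.

If $\nu>0$, then $p_{35}=b_{34}b_{45}/b_{44}>0$, and $(P^2)_{35}=p_{35}(b_{33}+b_{55})+b_{34}b_{45}>0$. So, whether $\nu$ is zero or not,
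\[
\Tr R^3=\Tr P^3+6\nu(P^2)_{35}+3\nu^2(b_{33}+b_{55})\ge3\nu^2(b_{33}+b_{55}).
\]
Also $\Tr(TRT^T)\ge2\nu\,t_3^Tt_5$. Hence
\[
\tfrac13\Tr B^3\ge t_3^TSt_3+t_5^TSt_5+2\nu\,t_3^Tt_5+\nu^2(b_{33}+b_{55}).
\]
If $b_{23}$ and $b_{25}$ are both negative, then $t_3^Tt_5>0$ and we are done. Otherwise, by symmetry, we may assume that $t_5\ge0$. Copositivity of $B$ at the vector $(t_5^T,\nu,0,0)$ gives $t_5^TSt_5+2\nu\,t_3^Tt_5+\nu^2b_{33}\ge0$, and the other two terms are nonnegative.
\end{proof}

\begin{proposition}\label{psd}
$\Theta(\cP_5,\cC_5)=\gamma_5$, and every antipodal pair for $(\cP_5,\cC_5)$ is pentagonal.
\end{proposition}

\begin{proof}
Let $(A,B)$ be such a pair, with $\langle A,B\rangle=-c\le-c_*$. Then $\|B^-\|=c$ by Prop.~\ref{opt}(ii). The matrix $B$ has at most three positive eigenvalues or at most one negative eigenvalue. By Lemmas \ref{cube} and \ref{eig}, $c=c_*$ and the spectrum of $B$ is proportional to (\ref{spec}). Thus $\Tr B=0$, so the diagonal of $B$ vanishes, and $B\in\cN_5$ by Prop.~\ref{basic}(i). Theorem \ref{five}(i) now applies.
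\end{proof}

\subsection{Case of a completely positive entrywise positive part}

Let $A,B\in\cC_5\cap\mathbb S_5$, write $A=H-E$ entrywise, and suppose that $H$ is completely positive. Then $\langle H,B\rangle\ge0$, so
\[
\langle A,B\rangle\ge-\langle E,B\rangle\ge-\|E\|\ge-c_* .
\]
The last inequality is trivial if $E=0$, and is otherwise Prop.~\ref{nonneg} applied to $(A,E/\|E\|)$. If equality holds throughout, then $B=E/\|E\|$ is nonnegative, and the pair is pentagonal. With Props.~\ref{nonneg} and \ref{psd}, this proves Theorem \ref{five}(ii).

Since $2\cos(2\pi/5)<1$, the entrywise positive part of every matrix near $P_*$ is diagonally dominant. It is then a nonnegative combination of matrices $uu^T$, where $u$ is a $0/1$ vector with one or two ones, and so it is completely positive. There are finitely many pentagonal pairs of size 5, so part (iii) follows from part (ii).\qed

\section{Concluding remark}

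The maximal angle of $\cC_n$ and all its antipodal pairs are now known for $n\le4$, and those of $\cP_n+\cN_n$ for $n\le6$. We have not proved that $\theta_5=\gamma_5$. By Theorem \ref{five}, a pair in $\cC_5$ with a larger angle would have to contain an exceptional matrix. Moreover, neither of its members could be positive semidefinite, nonnegative, or have a completely positive entrywise positive part. The identity (\ref{key}) does not rule out such a pair: if $P$ or $Q$ is allowed to be exceptional, the term $\langle P,Q\rangle$ can be negative.

\begin{thebibliography}{99}

\bibitem{BaGiSo} G. Barbarino, N. Gillis and D. Sossa. Computing cone-constrained singular values of matrices. arXiv:2504.04069, 2025.

\bibitem{Di} P. H. Diananda. On non-negative forms in real variables some or all of which are non-negative. \emph{Proc. Cambridge Philos. Soc.} 58 (1962), 17--25.

\bibitem{DDGH} P. J. C. Dickinson, M. D\"ur, L. Gijben and R. Hildebrand. Irreducible elements of the copositive cone. \emph{Linear Algebra Appl.} 439 (2013), 1605--1626.

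\bibitem{FrWo} M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.} 3 (1956), 95--110.

\bibitem{GoSh} F. Goldberg and N. Shaked-Monderer. On the maximal angle between copositive matrices. \emph{Electron. J. Linear Algebra} 27 (2014). Statement numbers refer to arXiv:1307.7519.

\bibitem{Go} D. Gourion. The maximal angle between $3\times3$ copositive matrices. arXiv preprint, January 2025.

\bibitem{HiSe} J.-B. Hiriart-Urruty and A. Seeger. A variational approach to copositive matrices. \emph{SIAM Rev.} 52 (2010), 593--629.

\bibitem{IuSe} A. Iusem and A. Seeger. On pairs of vectors achieving the maximal angle of a convex cone. \emph{Math. Program.} 104 (2005), 501--523.

\bibitem{OlSeSo} W. de Oliveira, V. Sessa and D. Sossa. Computing critical angles between two convex cones. arXiv:2310.00081, 2023.

\bibitem{Zh} Q. Zhang. The maximal angle between $5\times5$ positive semidefinite and $5\times5$ nonnegative matrices. \emph{Electron. J. Linear Algebra} 37 (2021).

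\end{thebibliography}
\end{document}
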